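# Sharp Sample Complexity of Safe Learning with Conditional Effects and Disjunctive Antecedents

Claude

*Autonomous unpublished manuscript*

## Abstract

A learned action model is safe if the plans it produces behave in the real domain exactly as the model predicts. Mordoch, Scala, Stern and Juba showed how to learn safe models with conditional effects when antecedents have at most $n$ literals and each result of an action has only one antecedent. Their upper and lower bounds on the number of trajectories differ by a factor of order $(6e)^n$. We close this gap and remove the one-antecedent assumption. In their setting the sample complexity is $\Theta\big((|A|\binom{|F|}{n+1}+\ln\frac1\delta)/\epsilon\big)$, with absolute constants, for all $n\le |F|/4$. For fixed $n$, the optimal leading constant is exactly $1/e$. When a result may have $k$ antecedents, the optimal exponent of $|F|$ is $\max(n,k)+1$. We determine the leading constant here too, except when $n=k\ge2$, where we determine it within a factor of $3/2$. One elimination algorithm attains all the upper bounds, in polynomial time for fixed $n$ and $k$.

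## 1 Introduction

A domain-independent planner needs a description of what each action requires and what it changes. Such action models are hard to write, so it is attractive to learn them from recorded executions. If a failed execution is costly, the learned model should be *safe*: it should allow an action only where the observations determine its outcome. The Safe Action Model (SAM) learning algorithms have this property (Stern and Juba 2017; Juba, Le, and Stern 2021). Their central performance measure is the number of trajectories needed before the learned model solves most new problems.

Mordoch et al. (2024) extended this approach to conditional effects with the Conditional-SAM algorithm. Consider a domain with actions $A$ and $p=|F|$ fluents, in which antecedents have at most $n$ literals. For failure rate $\epsilon$ and confidence $1-\delta$, they proved the sample bounds

$$
O\!\left(\frac{p|A|(2ep/n)^n+\ln\frac1\delta}{\epsilon}\right)
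\qquad\text{and}\qquad
\Omega\!\left(\frac{p|A|(p/3n)^n+\ln\frac1\delta}{\epsilon}\right).
$$

These agree in order for fixed $n$, but their ratio is exponential in $n$. The upper bound also excludes *disjunctive antecedents*, as in an action that raises an alarm if a door is open or if a window is broken. Mordoch et al. outline an enumeration of CNF formulas for that case, regard its cost as prohibitive, and leave the case to future work.

This paper addresses both limitations. We let each literal be the result of up to $k$ effects of an action, so the earlier setting is $k=1$. Put $r=\max(n,k)$ and

$$
N=|A|\cdot
\begin{cases}
\binom{p}{r+1} & \text{if } \min(n,k)=1,\\[2pt]
p\binom{p}{n} & \text{if } n>k\ge2,\\[2pt]
2p\binom{p}{k} & \text{if } k\ge n\ge2.
\end{cases}
\tag{1}
$$

We first show that the optimal number of trajectories is

$$
m^*=\Theta\!\left(\frac{N+\ln\frac1\delta}{\epsilon}\right)
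$$

with absolute constants (Theorems 3 and 5). This holds when $r$ and $\lceil\log_2|A|\rceil$ are at most $p/4$, with the further condition $r\le\sqrt p$ in the last two cases of (1).

We then find the leading constant (Theorems 4 and 5). Fix $n$ and $k$, other than $n=k\ge2$. If $p\to\infty$ with $\ln|A|=o(p)$ and $\ln\frac1\delta=o(N/\ln N)$, then

$$
m^*=(1+o(1))\,\frac{N}{e\,\epsilon}.
$$

For $k=1$, the earlier upper bound exceeds this value by a factor of more than $(n+1)2^n$. At $n=3$, the largest antecedent size in the experiments of Mordoch et al., the asymptotic factor is more than 500. Finally, we show that a bound on $k$ is necessary. Without one, exponentially many trajectories are required even for $n=1$.

## 2 Preliminaries

We consider deterministic, fully observable, grounded domains with a set $F$ of $p$ Boolean fluents and a set $A$ of actions. A *literal* is a fluent or its negation. We identify a consistent conjunction of literals with the set of its literals. A *state* contains one literal for each fluent.

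An *action model* gives each action $a$ a precondition and a set of effects $\langle c,l\rangle$. The *antecedent* $c$ is a conjunction and the *result* $l$ is a literal. An effect with several results is treated as several effects. When $a$ is applied in $s$, the effect $\langle c,l\rangle$ *fires* if $c\subseteq s$. The next state $a(s)$ contains the results of all effects that fire, and the other fluents keep their values. In particular, opposite results never fire together in a state where $a$ is applicable.

A *problem* consists of an initial state and a conjunctive goal. Executing a plan gives a *trajectory*, which we view as a collection of *action triplets* $\langle s,a,s'\rangle$ with $s'=a(s)$.

**Definition 1 (Safe Action Model).** A model $M$ is safe with respect to $M^*$ if, whenever $M$ allows an action in a state, $M^*$ also allows it and the two models give the same next state.

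### Problem Definition and Assumptions

Let $n,k\ge1$ be known. We assume the following about the real model $M^*$ and the observations.

1. Trajectories are observed completely and without noise.
2. For each action, each literal is the result of at most $k$ effects.
3. Preconditions are conjunctions, and every antecedent has at most $n$ literals.

Let $\mathcal M(n,k)$ be the class of models satisfying Assumptions 2 and 3. A learner, possibly randomized, is *safe* if for every $M^*\in\mathcal M(n,k)$ and every list of trajectories of $M^*$, its output is safe with respect to $M^*$. As with Conditional-SAM, the output may have longer antecedents and Boolean formulas as preconditions.

Let $\mathcal D$ be a distribution over pairs consisting of a problem and a plan that solves it in $M^*$. Plans may have any length. We also write $\mathcal D$ for the induced distribution on trajectories. The *failure rate* of a learned model is the probability that a problem drawn from $\mathcal D$ has no solution in that model.

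Throughout, $0<\epsilon,\delta\le1/4$. The *sample complexity* $m^*$ is the least $m$ for which some safe learner, given $m$ independent trajectories, achieves failure rate at most $\epsilon$ with probability at least $1-\delta$, for every $M^*$ and $\mathcal D$. A learner can ignore samples, so every $m\ge m^*$ also suffices.

## 3 Approach

The algorithm keeps short rules that predict the next value of a fluent, and forbids an action wherever two of them disagree.

An *implication* $d\Rightarrow l$ consists of a conjunction $d$ and a literal $l$. A *rule* for an action $a$ is a set of implications. It *predicts* $l$ in $s$ if it contains some $d\Rightarrow l$ with $d\subseteq s$. A triplet $\langle s,a,s'\rangle$ *refutes* the rule if the rule predicts in $s$ a literal that is not in $s'$. A trajectory refutes a rule if one of its triplets does.

**Definition 2 (Candidate Rules).** If $\min(n,k)\ge2$, each action has the following rules.

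- *Trigger rules* $\{c\Rightarrow l\}$, where $|c|\le n$.
- *Persistence rules* $\{l\wedge c\Rightarrow l\}$, where $|c|\le k$ and $c$ does not mention the fluent of $l$.

If $\min(n,k)=1$, each action instead has the *switch rules*

$$
[l,c,l']=\{l\wedge c\Rightarrow l'\}\cup\{l\wedge\neg g\Rightarrow\neg l' : g\in c\},
$$

where $l'\in\{l,\neg l\}$, $|c|\le r$, and $c$ does not mention the fluent of $l$.

A switch rule says that, in states containing $l$, the next state contains $l'$ exactly when $c$ holds. From now on, "rule" means a candidate rule.

**Example 1.** Let $n=1$ and $k=2$, and let $a$ have the effects $\langle x,f\rangle$ and $\langle y,f\rangle$. Suppose $f$ becomes true when $a$ is applied in a state containing $\neg x$ and $y$. Conditional-SAM would discard $x$ as an antecedent of $f$, which is wrong here. The switch rule $[\neg f,\ \neg x\wedge\neg y,\ \neg f]$ describes both effects and is never refuted.

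### The Disjunctive-SAM Algorithm

> **Algorithm 1: Disjunctive-SAM**
>
> **Input:** trajectories $\mathcal T$ and bounds $n,k$.
>
> 1. For each action, list the rules of Definition 2.
> 2. Delete every rule refuted by a triplet in $\mathcal T$. The other rules *survive*.
> 3. For each action $a$ and literal $l$, let $\mathrm{Pred}_a(l)$ be the disjunction of all $d$ such that $d\Rightarrow l$ belongs to a surviving rule for $a$. Give $a$ the effect $\langle d,l\rangle$ for each such $d$.
> 4. Give $a$ the precondition $\bigwedge_{f\in F}\neg\big(\mathrm{Pred}_a(f)\wedge\mathrm{Pred}_a(\neg f)\big)$.

For $k=1$, the elimination step is closely related to that of Conditional-SAM. Persistence rules use the classical observation that a $k$-term DNF can be written as a $k$-CNF (Pitt and Valiant 1988).

**Theorem 1.** *Disjunctive-SAM is safe. Moreover, the learned model allows every trajectory of $M^*$ that refutes no surviving rule.*

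*Proof.* Call a rule *valid* if no triplet of $M^*$ refutes it. We first show that if $a$ is applicable in $s$, then every literal of $a(s)$ is predicted in $s$ by a valid rule.

Suppose $\min(n,k)\ge2$, and let $l\in a(s)$. If an effect $\langle c,l\rangle$ fires, the trigger rule $c\Rightarrow l$ is valid and predicts $l$. Otherwise $l\in s$, and no effect with result $\neg l$ fires. For each of these at most $k$ effects, choose a literal of $s$ that contradicts its antecedent. Let $c$ consist of the chosen literals other than $l$. The persistence rule $l\wedge c\Rightarrow l$ is valid and predicts $l$.

Suppose $\min(n,k)=1$. Fix $l\in s$, and consider the states that contain $l$ and in which $a$ is applicable. If $k=1$, the condition for $l$ to change is either identically false or a conjunction of at most $n$ literals on other fluents. If $n=1$, the condition for $l$ to persist is either identically false or a conjunction of at most $k$ such literals. In each case some switch rule $[l,c,l']$ is valid, and it predicts the next value of this fluent.

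Now let $s$ satisfy the learned precondition of $a$. Suppose some $l\in s$ contradicts the real precondition. Then $a$ was never observed in a state containing $l$. The rules $\{l\Rightarrow l\}$ and $\{l\Rightarrow\neg l\}$, which are candidates in both cases of Definition 2, therefore survive. They disagree in $s$, a contradiction. So $a$ is applicable in $s$ according to $M^*$. Valid rules survive and predict all of $a(s)$, and the learned precondition excludes any opposite prediction. The learned next state is thus $a(s)$.

Finally, suppose the learned model forbids a triplet $\langle s,a,s'\rangle$ of $M^*$. Then two surviving rules make opposite predictions in $s$, and the triplet refutes one of them. ∎

## 4 Theoretical Analysis

We begin with space and time, then prove two upper bounds on the sample complexity, and end with the matching lower bounds.

**Theorem 2.** *For fixed $n$ and $k$, and an input with $\tau$ triplets, Disjunctive-SAM uses $O(|A|p^{r+1})$ space and $O((|A|+\tau)p^{r+1})$ time.*

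*Proof.* Each action has at most $4p(2p+1)^r$ rules, each of constant size. Each triplet is compared only with the rules of its own action. The output has size linear in the number of rules. ∎

Two quantities drive the sample bounds. Given a sample, let $R$ be the probability that a fresh trajectory refutes a surviving rule. By Theorem 1, the failure rate is at most $R$. Adding trajectories to the sample cannot increase $R$.

A rule is *private* to a member of the sample if that member refutes it and no other member does. Repeated trajectories count as different members. Let $Z$ be the number of members that have a private rule.

### 4.1 An Upper Bound with Absolute Constants

**Theorem 3.** *Let $r\le p/4$. Given*

$$
m\ge\frac1\epsilon\left(126N+8\ln\frac1\delta\right)
$$

*independent trajectories, Disjunctive-SAM achieves failure rate at most $\epsilon$ with probability at least $1-\delta$.*

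Counting rules would lose a factor exponential in $r$. We instead show that $Z=O(N)$ for every sample. We use the inequality of Bollobás (1965): if sets $U_i,W_i$ satisfy $|U_i|\le u$ and $|W_i|\le v$, and $U_i\cap W_j=\emptyset$ exactly when $i=j$, then there are at most $\binom{u+v}{u}$ indices.

We also need the following lemma. Its case $b=1$ follows from a theorem of Meshulam (1992), and the proof adapts the averaging argument of Ellis (2011).

**Lemma 1.** *Let $1\le w\le p/2$. For $i\in I$, let $s_i$ be a state and let $d_i\subseteq s_i$ have at most $w$ literals. Suppose that among any $b+1$ indices there are two, $i$ and $j$, with $d_i\not\subseteq s_j$ and $d_j\not\subseteq s_i$. Then $|I|\le2b\binom pw$.*

*Proof.* Enlarge each $d_i$ inside $s_i$ to exactly $w$ literals, which preserves the hypothesis. Choose a uniformly random ordering of $F$ and an independent uniformly random state $x$. Say that $i$ is *captured* if $x$ agrees with $s_i$ on every fluent up to and including the last fluent of $d_i$.

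If $i$ and $j$ are captured and $d_i$ ends no later than $d_j$, then $d_i\subseteq s_j$. Hence at most $b$ indices are captured. Each index is captured with probability

$$
\binom pw^{-1}\sum_{t=w}^{p}\binom{t-1}{w-1}2^{-t}.
$$

The sum is the probability of at least $w$ heads in $p$ fair tosses, which is at least $1/2$. Taking expectations proves the lemma. ∎

**Lemma 2.** *If $r\le p/4$, then $Z\le45N$ for every sample.*

*Proof.* For each member $i$ counted by $Z$, choose one private rule and one triplet $\langle s_i,a_i,s_i'\rangle$ of that member which refutes it. Fix an action and consider only the indices with that action. Triplet $j$ refutes rule $i$ exactly when $i=j$.

Suppose first that $\min(n,k)\ge2$. Group the indices by the predicted literal and by whether the rule is a trigger or a persistence rule. There are at most $4p$ groups. Write $c_i$ for the conjunction $c$ in the definition of rule $i$. Within a group, $c_i\subseteq s_j$ exactly when $i=j$. Lemma 1 with $b=1$ bounds each group by $2\binom pr$. Thus $Z\le8|A|p\binom pr\le8N$.

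Now suppose $\min(n,k)=1$, and let rule $i$ be $[l_i,c_i,l_i']$. Then $l_i\in s_i$. Note that $2\le r+1\le p/2$. We divide the indices into three classes.

*Indices with $c_i\not\subseteq s_i$.* Here $l_i'\in s_i'$. Choose $g_i\in c_i\setminus s_i$. Two such indices cannot share $(l_i,l_i',g_i)$, since each triplet would refute the other's rule. This class therefore has at most $2p\cdot2\cdot2(p-1)=16\binom p2\le16\binom p{r+1}$ indices.

Let $I$ be the set of remaining indices. For $i\in I$ we have $c_i\subseteq s_i$ and $l_i'\notin s_i'$. Define

$$
z(l,l')=\bigcap\{s_j : j\in I,\ l\in s_j,\ l'\in s_j'\},
$$

where the empty intersection is the set of all literals. Write $z_i=z(l_i,l_i')$. Every $j$ in this intersection differs from $i$ and so does not refute rule $i$. Hence $c_i\subseteq z_i$. Call $i\in I$ *near* if $|z_i\setminus s_i|\le2p/3$, and *far* otherwise.

*Near indices.* Fix $(l,l')$ and put $z=z(l,l')$. Among the near indices with $(l_i,l_i')=(l,l')$, we have $c_i\subseteq s_j$ exactly when $i=j$. Equivalently, $c_i\cap(z\setminus s_j)=\emptyset$ exactly when $i=j$. By Bollobás's inequality, their number is at most

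$$
\binom{\lfloor2p/3\rfloor+r}{r}\le\left(\frac{11}{12}\right)^r\binom pr .
$$

We have $p\binom pr\le\frac43(r+1)\binom p{r+1}$, and $(r+1)(11/12)^r<4.61$ for all integers $r\ge1$. Summing over the $4p$ pairs $(l,l')$ gives at most $25\binom p{r+1}$ near indices.

*Far indices.* Put $d_i=c_i\cup\{l_i\}$. Suppose $i\ne j$ are far and $d_i\subseteq s_j$. Triplet $j$ does not refute rule $i$, so $l_i'\in s_j'$. Therefore $z_i\subseteq s_j$, and the states $s_i$ and $s_j$ differ on more than $2p/3$ fluents.

The pairwise Hamming distances of three states sum to at most $2p$. So among any three far indices there are two whose states are within distance $2p/3$, and for those two neither containment holds. Lemma 1 with $b=2$ gives at most $4\binom p{r+1}$ far indices.

Adding the three classes and summing over actions gives $Z\le45N$. ∎

*Proof of Theorem 3.* We follow the exchangeability argument that Hanneke (2016) used for monotone compression rules. After discarding one trajectory if necessary, $m$ is even and $\epsilon m\ge125N+8\ln\frac1\delta$.

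Let the sample be $T_1,\dots,T_m$, and let $R_i$ be the value of $R$ after $i$ trajectories. Let $X_i$ indicate that $T_i$ refutes a rule that survived $T_1,\dots,T_{i-1}$. Put $Y=\sum_{i>m/2}X_i$.

Condition on the multiset $\{T_1,\dots,T_i\}$ and on the sequence $T_{i+1},\dots,T_m$. This determines $X_{i+1},\dots,X_m$. By exchangeability and Lemma 2, the conditional probability that $X_i=1$ is at most $45N/i$. Hence

$$
\mathbb E\,2^{Y}\le\prod_{m/2<i\le m}\left(1+\frac{45N}{i}\right)\le2^{45N}.
$$

On the other hand, $\Pr[X_i=1\mid T_1,\dots,T_{i-1}]=R_{i-1}$, and $R_i$ is nonincreasing. Hence

$$
\mathbb E\big[2^{-Y}\mathbf 1_{R_m>\epsilon}\big]
\le\mathbb E\prod_{m/2<i\le m}2^{-X_i}\mathbf 1_{R_{i-1}>\epsilon}
\le(1-\epsilon/2)^{m/2}.
$$

By the Cauchy–Schwarz inequality, $\Pr[R_m>\epsilon]^2\le2^{45N}e^{-\epsilon m/4}$. Since $180\ln2<125$, this is at most $\delta^2$. ∎

### 4.2 The Leading Constant

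Let $\kappa=3/2$ if $n=k\ge2$, and let $\kappa=1$ otherwise.

**Theorem 4.** *Fix $n$ and $k$, and let $p\to\infty$ with $\ln\frac1\delta=o(N/\ln N)$. Then*

$$
m=(\kappa+o(1))\frac{N}{e\,\epsilon}
$$

*trajectories suffice for Disjunctive-SAM to achieve failure rate at most $\epsilon$ with probability at least $1-\delta$. The $o(1)$ term does not depend on $\epsilon$, $M^*$ or $\mathcal D$.*

Many rules use the same fluents with different signs, and in principle each could be private to a different trajectory. We show that for almost every tuple of fluents, these rules together contribute no more than a single rule can. If the sample size is Poisson, a single rule is refuted by exactly one member with probability at most $1/e$. This bounds $\mathbb EZ$. A correlation inequality then gives a high-probability bound with the same constant.

A *Poisson sample of mean $\lambda$* consists of a $\mathrm{Poisson}(\lambda)$ number of independent trajectories. In such a sample, the numbers of members in disjoint sets of trajectories are independent Poisson variables.

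**Definition 3 (Rigid Family).** Let $V\subseteq F^w$. Consider rules $h_{\theta,v}$ for one action, indexed by a *type* $\theta\in\{1,\dots,J\}$ and a tuple $v\in V$. A *box* is a subset of $V$ that is a product of $w$ two-element sets. The family is *rigid* if the following holds for every box and all types $\theta,\theta'$: a triplet that refutes $h_{\theta,v}$ for exactly one $v$ in the box also refutes $h_{\theta',u}$ for some $u$ in the box.

We use a theorem of Erdős (1964) in the following form. For fixed $w$ and $q$, a subset of $F^w$ containing no product of $w$ sets of size $q$ has $o(p^w)$ elements.

**Lemma 3.** *Fix $w$ and $J$. In a Poisson sample, the expected number of members that have a private rule in a given rigid family is at most $|V|/e+o(p^w)$. The error term is uniform over the family, $\mathcal D$ and $\lambda$.*

*Proof.* Let each such member *choose* the first index $(\theta,v)$, in a fixed order, whose rule is private to it. No index is chosen twice. Let $\mu(\theta,v)$ be the expected number of members that refute $h_{\theta,v}$.

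Fix $\eta>0$. Call an index *light* if $\mu(\theta,v)\le1/\eta$. An index that is not light is chosen with probability at most $\mu e^{-\mu}\le1/\mu<\eta$.

Call $v$ *bad for $(\theta,\theta')$* if $(\theta,v)$ and $(\theta',v)$ are both light and, with probability greater than $\eta$, some member chooses $(\theta,v)$ and does not refute $h_{\theta',v}$.

Suppose $v$ is not bad for any pair of types. We bound the expected number of members that choose an index at $v$.

- Those choosing an index that is not light contribute at most $J\eta$.
- Those choosing a light index while failing to refute some light rule at $v$ contribute at most $J^2\eta$.
- Any other such member refutes all the light rules at $v$. It is the only member that does so, because one of these rules is private to it. The number of members refuting all of them is Poisson, and so equals 1 with probability at most $1/e$.

The total is at most $1/e+(J+J^2)\eta$.

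We next show that bad tuples are rare. Suppose $Q=V_1\times\dots\times V_w$, with every $|V_i|=q\ge2$, consists of tuples that are bad for $(\theta,\theta')$. Call a member *exceptional* if, for some $v\in Q$, it chooses $(\theta,v)$ and does not refute $h_{\theta',v}$. The expected number of exceptional members exceeds $\eta q^w$.

Take an exceptional member, its tuple $v$, and one of its triplets that refutes $h_{\theta,v}$. There are $q-1$ boxes in $Q$ that contain $v$ and pairwise meet only in $v$: for the $j$th box, pair each $v_i$ with the $j$th element of $V_i\setminus\{v_i\}$. In each of these boxes, the triplet either refutes a rule of type $\theta$ at a second tuple or, by rigidity, refutes a rule of type $\theta'$. In the latter case the tuple is again different from $v$, since the member is exceptional. So the member refutes the rules at $q-1$ or more indices in $\{\theta,\theta'\}\times Q$.

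All these indices are light. Counting refutations in expectation gives

$$
(q-1)\,\eta q^w\le\sum_{v\in Q}\big(\mu(\theta,v)+\mu(\theta',v)\big)\le\frac{2q^w}{\eta}.
$$

Thus $q\le1+2/\eta^2$. By Erdős's theorem, only $o(p^w)$ tuples are bad for some pair of types. Each contributes at most $J$ members.

The expectation in the lemma is therefore at most $|V|/e+(J+J^2)\eta p^w+o(p^w)$, where the last term depends only on $p,w,J,\eta$. Since $\eta$ was arbitrary, the lemma follows. ∎

**Lemma 4.** *For fixed $n$ and $k$, every Poisson sample satisfies $\mathbb EZ\le(\kappa+o(1))N/e$, uniformly over $M^*$, $\mathcal D$ and $\lambda$.*

*Proof.* Fix an action and an order on $F$. Say that a state *splits* a pair of fluents if it gives them different values. We place almost all rules in rigid families.

*Trigger rules, when $n\ge k\ge2$.* Index the rules $c\Rightarrow l$ that involve $n+1$ distinct fluents by tuples $(f,x_1,\dots,x_n)$. Here $f$ is the fluent of $l$, and $x_1<\dots<x_n$ are the fluents of $c$. The type records the signs. Thus $w=n+1$ and $|V|=p\binom{p-1}n$.

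A triplet refutes such a rule exactly when $\neg l\in s'$ and $c\subseteq s$. If it refutes exactly one rule of some type in a box, then $s'$ splits the first pair of the box and $s$ splits all the others. Every pattern of signs then occurs in the box, so a rule of every type is refuted.

*Persistence rules, when $k\ge n\ge2$.* Use a separate family for each of the $2p$ literals $l$. Index the rules $l\wedge c\Rightarrow l$ with $|c|=k$ by the increasing tuple of fluents of $c$, and let the type record the signs. Thus $w=k$ and $|V|=\binom{p-1}k$. If a triplet refutes exactly one rule of some type in a box, then $l\in s\setminus s'$ and $s$ splits every pair. Again a rule of every type is refuted.

*Switch rules, when $\min(n,k)=1$.* Index the rules $[l,c,l']$ with $|c|=r$ by the increasing tuple of their $r+1$ fluents. The type records the position of $l$, all the signs, and whether $l'=l$. Thus $w=r+1$ and $|V|=\binom p{r+1}$. We use the following observation about a box and a type.

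($*$) Suppose $s$ splits the $r$ pairs used for $c$ and contains one of the two choices of $l$. Among the rules with that choice of $l$, one has $c$ true in $s$ and another has $c$ false. They make opposite predictions, so one of them is refuted.

Suppose a triplet refutes exactly one rule $[l,c,l']$ of type $\theta$ in the box. Then $l\in s$. Replacing one fluent of $c$ by its partner gives a rule that still makes a prediction in $s$ and is not refuted. The replacement must therefore change the truth value of $c$. So $s$ splits all $r$ pairs used for $c$.

By ($*$), the other choice of $l$ is false in $s$, since otherwise a second rule of type $\theta$ would be refuted. Hence $s$ splits all $r+1$ pairs. Now ($*$) applies to every type, and the family is rigid.

In every case only $O(p^r)$ rules of the action lie outside the families listed, and each is private to at most one member. The sum of $|V|$ over all families and actions is at most $\kappa N$. Lemma 3 gives $\mathbb EZ\le\kappa N/e+o(|A|p^{r+1})$, and $N=\Theta(|A|p^{r+1})$. ∎

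*Proof of Theorem 4.* Let $B=(\kappa+o(1))N/e$ be the bound of Lemma 4. In a sample of fixed size $j\ge1$, symmetry gives $\mathbb EZ=j\,\mathbb ER_{j-1}$. Averaging over a Poisson size gives $\mathbb EZ=\lambda\,\mathbb ER$. So, for every distribution,

$$
\mathbb ER\le B/\lambda. \tag{2}
$$

Let $H$ be the total number of rules, so that $\ln H=O(\ln N)$. Fix $0<\gamma<1$ and set

$$
t=\left\lceil\frac1\gamma\ln\frac3\delta\right\rceil,\qquad
\Delta=t\ln H+\ln\frac3\delta=o(N),\qquad
\lambda=\frac{e^{\gamma}(B+\Delta)}{\epsilon}.
$$

Draw a Poisson sample of mean $\lambda$. For a set $W$ of rules, let $\pi(W)$ be the probability that one trajectory refutes some rule in $W$. All of $W$ survives with probability $e^{-\lambda\pi(W)}$. Let $\mathcal G$ be the event that every set $W$ of at most $t$ surviving rules has $\pi(W)\le\Delta/\lambda$. A union bound gives $\Pr[\neg\mathcal G]\le H^te^{-\Delta}=\delta/3$.

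Draw $t$ further independent test trajectories. Let $h_i$ be the first surviving rule, in a fixed order, that test $i$ refutes, if there is one. Let $E_j$ be the event that $h_1,\dots,h_j$ exist and $\pi(\{h_1,\dots,h_j\})\le\Delta/\lambda$. We claim that for $0\le j<t$,

$$
\Pr[E_{j+1}]\le\mathbb E[R\,\mathbf 1_{E_j}]\le\frac{B+\Delta}{\lambda}\Pr[E_j]. \tag{3}
$$

The first inequality follows from the definition of $R$. For the second, fix the first $j$ tests and values of $h_1,\dots,h_j$ compatible with $E_j$, and put $W=\{h_1,\dots,h_j\}$. These values occur exactly when both of the following hold:

- (i) all of $W$ survives;
- (ii) for each $i\le j$, the sample refutes every rule that precedes $h_i$ and is refuted by test $i$.

Let $\mathcal D'$ be obtained from $\mathcal D$ by replacing each trajectory that refutes a rule in $W$ with an empty trajectory. Conditioned on (i), the surviving rules are distributed as for a Poisson sample of mean $\lambda$ from $\mathcal D'$. Applying (2) to $\mathcal D'$ gives

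$$
\mathbb E[R\mid\text{(i)}]\le\pi(W)+B/\lambda\le(B+\Delta)/\lambda.
$$

Now classify trajectories by the set of rules they refute. Conditioned on (i), the numbers of members in these finitely many classes remain independent. The indicator of (ii) is a nondecreasing function of these numbers, and $R$ is a nonincreasing function of them. The inequality of Harris (1960) states that two such bounded functions of independent variables have nonpositive covariance. Conditioning also on (ii) therefore cannot increase the expectation of $R$. This proves (3).

It follows that $\Pr[E_t]\le(e^{-\gamma}\epsilon)^t$. Given a sample in $\mathcal G$, the event $E_t$ has probability exactly $R^t$. By Markov's inequality,

$$
\Pr[R>\epsilon\text{ and }\mathcal G]\le\epsilon^{-t}\,\mathbb E[R^t\mathbf 1_{\mathcal G}]\le e^{-\gamma t}\le\delta/3.
$$

Finally, let $m=\lceil(1+\gamma)\lambda\rceil$. The Poisson sample has more than $m$ members with probability at most $e^{-\gamma^2\lambda/3}$, which is at most $\delta/3$ for large $p$. Since additional trajectories cannot increase $R$, we obtain $\Pr[R_m>\epsilon]\le\delta$. Here $m=(1+\gamma)e^\gamma(\kappa+o(1))N/(e\epsilon)$, and $\gamma$ is arbitrarily small. ∎

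### 4.3 Lower Bounds

The next theorem applies to all safe learners, whatever their running time.

**Theorem 5.** *Suppose that $r\le p/4$ and $\lceil\log_2|A|\rceil\le p/4$. If $\min(n,k)\ge2$, suppose also that $r\le\sqrt p$. Then*

$$
m^*=\Omega\!\left(\frac{N+\ln\frac1\delta}{\epsilon}\right)
$$

*with an absolute constant. If $n$ and $k$ are fixed and $p\to\infty$ with $\ln|A|=o(p)$, then $m^*\ge(1-o(1))N/(e\epsilon)$.*

Like Mordoch et al. (2024), we construct one-step problems that a safe learner cannot solve until it has seen them. The new task is to fit $(1-o(1))N$ of them into one domain.

**Definition 4 (Hard Family).** A hard family of size $K$ consists of a model $M^*\in\mathcal M(n,k)$ and $K$ problems, with initial states $s_i$ and associated actions $a_i$, such that for each $i$:

1. The one-step plan $a_i$ solves problem $i$, and every plan that solves it begins with $a_i$.
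2. Some $M_i\in\mathcal M(n,k)$ gives a different outcome from $M^*$ on $(s_i,a_i)$, and the same outcome on $(s_j,a_j)$ for every $j\ne i$.

**Lemma 5.** *If a hard family of size $K\ge1$ exists, then $m^*\ge\frac1{4\epsilon}\ln\frac1\delta$. If $K\ge144$, then also $m^*\ge(K-3\sqrt K)/(e\epsilon)$.*

*Proof.* We use distributions on the $K$ problems with their one-step plans. Any remaining probability goes to an empty goal with an empty plan. If problem $i$ is absent from the sample, the sample is also a list of trajectories of $M_i$. The output must then be safe for both $M^*$ and $M_i$, so it forbids $a_i$ in $s_i$. Its plans are valid in $M^*$, so it cannot solve problem $i$.

For the first bound, give one problem probability $2\epsilon$. It is absent from $m$ draws with probability $(1-2\epsilon)^m\ge e^{-4\epsilon m}$, and this must be at most $\delta$.

For the second, take $m=\lfloor(K-3\sqrt K)/(e\epsilon)\rfloor$. Then $m\ge\lfloor3K/e\rfloor\ge K$, so we may give every problem probability $1/m$. Let $U$ be the number of problems absent from $m$ draws. We have

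$$
\mathbb EU=K(1-1/m)^m\ge(K-1)/e .
$$

The absence events are pairwise negatively correlated, so $\operatorname{Var}U\le K/4$. The failure rate is at least $U/m$. It can be at most $\epsilon$ only if $U\le(K-3\sqrt K)/e\le\mathbb EU-2\sqrt K/e$. By Chebyshev's inequality, this has probability at most $e^2/16<1-\delta$. Hence $m^*\ge m+1$. ∎

*Proof of Theorem 5.* We give two constructions with a common frame. Reserve a fluent $\mathit{done}$ and a set $C$ of $\lceil\log_2|A|\rceil$ other fluents. Give each action a distinct truth assignment to $C$ as its *code*. Every action has precondition $\neg\mathit{done}$, makes $\mathit{done}$ true, and writes its code on $C$.

For an action $a$ and an initial state containing $\neg\mathit{done}$, take as the goal $\mathit{done}$ together with the code of $a$. The only solution is the one-step plan $a$, which gives condition 1. In both constructions, every listed state is paired with every action. The model $M_i$ changes only the effects of $a_i$, and it remains to check condition 2.

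**First construction (any $n,k$ with $r+1\le p/2$).** List the states whose set $S$ of true fluents satisfies $|S|=r+1$, $\mathit{done}\notin S$ and $S\not\subseteq C$. For each, choose $f\in S\setminus C$.

- If $n\ge k$, the real model has no further effects. The model $M_i$ adds the effect $\langle\bigwedge_{x\in S\setminus\{f\}}x,\ \neg f\rangle$, whose antecedent has $n$ literals.
- If $k>n$, every action of the real model unconditionally makes all fluents outside $C\cup\{\mathit{done}\}$ false. The model $M_i$ replaces the effect on $f$ by the $k$ effects $\langle\neg x,\neg f\rangle$ for $x\in S\setminus\{f\}$.

In both cases the outcome changes exactly in the states where all of $S$ is true. Only one listed state has that property, so the family is hard.

A random $(r+1)$-subset of $F$ contains $\mathit{done}$ with probability $(r+1)/p$, and lies in $C$ with probability at most $|C|/p$. Therefore

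$$
K\ge|A|\binom p{r+1}\left(1-\frac{r+1}p-\frac{|C|}p\right)\ge\frac{|A|}4\binom p{r+1}. \tag{4}
$$

**Second construction ($n,k\ge2$, $r\le\sqrt p$, and $p$ sufficiently large).** Here guard fluents let us use the same set $S$ about once for each of its elements. Let $y=\lceil2\sqrt p\rceil$. Reserve $2y$ further fluents $g_{b,j}$, for $b\in\{0,1\}$ and $1\le j\le y$. Let $X\supseteq C$ be the set of all fluents other than $\mathit{done}$ and the guards. Fix a coloring $\chi:X\setminus C\to\{1,\dots,y\}$. Write $x^1=x$ and $x^0=\neg x$.

For an $(r+1)$-subset $S$ of $X$, define the state $s(b,j,S)$ as follows. The fluent $\mathit{done}$ is false, and $g_{b,j}$ is the only true guard. The fluents of $S$ have value $b$, and those of $X\setminus S$ have value $1-b$. List this state if some $f\in S\setminus C$ has $\chi(f)=j$, and choose such an $f$ for it. Use only $b=1$ if $n>k$, and both values of $b$ if $k\ge n$.

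*Case $n>k$.* Every action has the effect $\langle\neg g_{1,\chi(x)},\neg x\rangle$ for each $x\in X\setminus C$. For the state $s(1,j,S)$, the model $M_i$ adds $\langle\bigwedge_{x\in S\setminus\{f\}}x,\ \neg f\rangle$. The result $\neg f$ now has $2\le k$ effects, and no effect has result $f$, so $M_i\in\mathcal M(n,k)$. The outcome changes exactly when $g_{1,j}$ and all of $S$ are true. The only such listed state is $s(1,j,S)$.

*Case $k\ge n$.* Every action has the effects

$$
\langle g_{b,\chi(x)}\wedge\neg g_{1-b,\chi(x)},\ x^{1-b}\rangle
\qquad(x\in X\setminus C,\ b\in\{0,1\}).
$$

For the state $s(b,j,S)$, the model $M_i$ replaces the effect with result $f^{1-b}$ by the $k$ effects

$$
\langle g_{b,j}\wedge x^{1-b},\ f^{1-b}\rangle\qquad(x\in S\setminus\{f\}).
$$

These antecedents have $2\le n$ literals. The effect with the opposite result requires $\neg g_{b,j}$, so opposite results never fire together. Thus both models lie in $\mathcal M(n,k)$.

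In a listed state where $g_{b,j}$ is false, neither the old effect nor the new ones fire. In a listed state $s(b,j,S')$, the real next state contains $f^{1-b}$. Under $M_i$ it also does, unless $f$ and all other fluents of $S$ have value $b$. That happens exactly when $S'=S$. So the family is hard.

To count the family, choose $\chi$ uniformly at random. A given element of $S\setminus C$ shares its color with no other element of $S\setminus C$ with probability at least $1-r/y$. Hence some coloring lists at least $(1-r/y)(|X|-|C|)\binom{|X|-1}r$ states for each value of $b$ in use. Since $|X|=p-1-2y$, comparison with (1) gives

$$
\frac KN\ge\left(1-\frac ry\right)\frac{p-1-2y-|C|}{p}\left(1-\frac{2y+2}{p-r}\right)^r. \tag{5}
$$

When $p$ exceeds an absolute constant, the three factors are at least $1/2$, $1/2$ and $e^{-6}$, respectively.

**Conclusion.** Use (4) if $\min(n,k)=1$ and (5) otherwise. For all $p$ above an absolute constant, we have $K=\Omega(N)$ and $K\ge144$, and the two bounds of Lemma 5 give the first claim. For the remaining $p$, the number $N$ is bounded by an absolute constant, since $|A|\le2^{p/4}$. The first construction is nonempty, so the first bound of Lemma 5 suffices.

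If $n$ and $k$ are fixed and $\ln|A|=o(p)$, then (4) or (5) gives $K\ge(1-o(1))N$. The second bound of Lemma 5 gives the second claim. ∎

## 5 Unbounded Disjunctive Antecedents

Mordoch et al. (2024) list unbounded disjunctive antecedents as a direction for future work. Our lower bound shows that no safe learner handles them with polynomially many trajectories.

**Corollary 1.** *Let $p\ge4$ and $\lceil\log_2|A|\rceil\le p/4$. If the number of effects per result is unrestricted, safe learning requires $\Omega\big(|A|\,2^p/(\epsilon\sqrt p)\big)$ trajectories, even when every antecedent has at most one literal.*

*Proof.* The class contains $\mathcal M(1,\lfloor p/2\rfloor-1)$. By (4), that class has a hard family of size at least $\frac14|A|\binom p{\lfloor p/2\rfloor}$. Apply Lemma 5. ∎

## 6 Related Work

Stern and Juba (2017) introduced safe action model learning with probabilistic completeness guarantees. Juba, Le, and Stern (2021) treated lifted domains, and Le, Juba, and Stern (2024) treated partial observability. Aineto and Scala (2024) studied action model learning through version spaces. The closest work to ours is that of Mordoch et al. (2024), from which we take the learning problem, the elimination of candidate antecedents, and the indistinguishability argument behind Lemma 5. More recently, Jewett, Solow, and Saisubramanian (2026) learned conditional and quantified effects by online exploration. Their method tolerates noise and returns a most probable model, which need not be safe in the sense of Definition 1.

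Safe learning is a planning counterpart of reliable learning, in which a classifier may abstain but may not err (Rivest and Sloan 1988; Kivinen 1989). Eliminating short terms and clauses goes back to Valiant (1984) and Pitt and Valiant (1988). Our hard families are analogues of the star sets of Hanneke and Yang (2015), and the passage from Lemma 2 to Theorem 3 follows Hanneke (2016). That general theory bounds sample complexity, up to constant factors, in terms of a combinatorial parameter. Our contribution is to evaluate the relevant parameter for conditional effects and to obtain the leading constant.

Lemma 1 builds on the study of irredundant families of subcubes (Meshulam 1992; Ellis 2011). Those results do not directly cover switch rules, because the subcube belonging to one trajectory may contain states of other trajectories. The division into near and far indices in Lemma 2 handles this.

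## 7 Conclusions and Future Work

We determined the sample complexity of safely learning conditional effects with one antecedent per result, up to absolute constants for all $n\le p/4$ and up to a factor $1+o(1)$ for every fixed $n$. We also showed that $k$ antecedents per result can be learned safely and efficiently for fixed $n$ and $k$, with optimal exponent $\max(n,k)+1$. In particular, allowing up to $n$ antecedents per result does not increase the exponent.

Two gaps remain in these ranges, both outside the original setting $k=1$. For $n=k\ge2$, our leading constants differ by a factor of $3/2$. For $n,k\ge2$ and $\sqrt p<r\le p/4$, Theorem 3 and the bound from (4) differ by a factor of $O(r)$. The analysis is also limited to grounded domains, and we have not evaluated the algorithm experimentally. Sharp bounds for lifted models with quantified effects are a natural next step.
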